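# Random Fourier Acceptance Regions and Their Sharp Out-of-distribution Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

A set-valued classifier declares an observation out-of-distribution (OOD) when no known class accepts it. Scalable implementations build each acceptance region from a linear layer on $D$ random Fourier features. In this article, we determine how large $D$ must be for such a region to reject unfamiliar inputs. The answer depends on the kernel capacity $N$ of the class, its effective number of distinguishable points. A one-pass training rule attains a prescribed class-specific training accuracy and rejects each well-separated point with probability $1-\beta$, using a width of order $N\log(1/\beta)$ in any dimension. Kernel approximation bounds ask for $N^2$ in place of $N$. We prove a converse for every training rule. For regions that contain the whole class, we also find the exact exponent: an explicit functional $\mathcal I^*\asymp 1/N$ determines both the least false acceptance rate far from the data, $e^{-D\mathcal I^*}$, and the distance $e^{D\mathcal I^*/p}$ at which spurious acceptance becomes unavoidable in $\mathbb R^p$. Both statements are non-asymptotic and sharp to first order in the exponent. Offset penalization attains the false acceptance exponent up to a constant factor, and to first order for classes with little additive structure.

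## 1 Introduction

A classifier deployed in an open world meets ambiguous observations as well as observations from classes it has never seen. Set-valued classification handles both. Every known class receives an acceptance region, and the prediction lists the classes whose regions contain the query. A long list signals ambiguity, and an empty list signals an OOD observation.

The Deep Generalized Prediction Set (DeepGPS) classifier of Wang & Qiao (2024) scales this approach to large datasets. It passes a learned embedding through random Fourier features, fits a linear output layer, and penalizes the offset to obtain tight regions. Its theory addresses class-specific accuracy and a surrogate of the prediction set size. The closure of its regions is supported by illustrations, and a guarantee on OOD recall is left as an open problem. Similar output layers appear in other detectors (Nguyen & Vien, 2018; Liu et al., 2020).

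The difficulty comes from the finite number of features. With the exact Gaussian kernel, the score decays away from the training data, so a positive offset gives a bounded region. A finite Fourier sum is almost periodic, and its acceptance region keeps reappearing. Recall on unseen OOD observations therefore depends on how often this happens and how close to the data.

We answer both questions in terms of the capacity $N$ of the class. First, we give a one-pass training rule that controls accuracy and OOD recall together. For $K$ classes, a shared layer of width $O(N\log(K/\beta))$ suffices, with no OOD data. Second, we show that ordinary offset penalization attains the same order far from the data. Third, we prove a lower bound of this order for arbitrary output weights. Finally, our main result (Theorem 4) identifies the exact exponent. If $\alpha_D$ is the least false acceptance rate far from the data, and $R_D$ is the largest radius that can be kept free of spurious acceptance, then
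$$
\log(1/\alpha_D)\;\approx\; p\log R_D\;\approx\; D\,\mathcal I^*,\qquad \frac1N\le \mathcal I^*\le\frac{22}{N}.
$$
The error terms are small enough for this law to hold at widths nearly linear in $N$.

## 2 Related Work

### 2.1 Set-valued Classification and OOD Detection

Sadinle et al. (2019) minimize the prediction set size under class-specific accuracy constraints. Guan & Tibshirani (2022) and Wang & Qiao (2024) use unlabeled test data to detect OOD observations, and Wang & Qiao (2025) bound a surrogate regret under bandit feedback. Liu et al. (2018) guarantee recall given a contaminated sample and an upper bound on its OOD proportion. We study what the output layer can guarantee on OOD observations absent from training. That finitely many Fourier features can degrade uncertainty estimates was observed by van Amersfoort et al. (2021).

### 2.2 Random Fourier Features and Their Capacity

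Random Fourier features (Rahimi & Recht, 2007) approximate a kernel on a ball of radius $R$ with error of order $\sqrt{p\log R/D}$ (Sriperumbudur & Szabó, 2015). The one-class SVM (Schölkopf et al., 2001) compares its score with a level that can be as low as $1/N$. This route therefore asks for $N^2p\log R$ features, and even pointwise kernel approximation costs order $N^2$ up to a logarithm (Mahabadi et al., 2026). Sharper analyses (Avron et al., 2017; Sun et al., 2018) concern the risk on the training distribution.

The scale $N\log(1/\beta)$ is familiar from Bloom filters (Bloom, 1970) and from superpositions of $N$ independent random codes (Thomas et al., 2021; Clarkson et al., 2023). As in that literature, Bernstein's inequality gives an upper bound of this order if the exact kernel solution is computed first. For $N$ separated spikes, Poon et al. (2023) construct Fourier certificates with width nearly linear in $N$. Gardner (1988) computes optimal margins for independent random patterns. Our classes have arbitrary geometry, so their features can be strongly dependent. To our knowledge, the bounds for the trained layers, the converse for arbitrary weights, and the exact exponent are new.

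Several of our tools have precedents. The capacity is a capped version of maximum diversity (Leinster & Meckes, 2016). The training rule combines soft-margin boosting (Shalev-Shwartz & Singer, 2010) with fresh randomness at every step (Gross, 2011; Dai et al., 2014). Theorem 4 uses the link between random convex hulls and Cramér transforms (Dyer et al., 1992) and a soft-covering argument (Wyner, 1975). Lemma 4 is a dimension-free relative of the concentration inequality of Kesten (1969).

## 3 Methodology

We work in the embedding space $\mathbb R^p$ and absorb the bandwidth $\sigma$ into the embedding. The kernel is then $G(x-x')=e^{-\|x-x'\|^2/2}$.

**Assumption 1.** *The frequencies $\xi_1,\dots,\xi_D$ are i.i.d. $\mathcal N(0,I_p)$ and independent of the embedded observations.*

This holds when the backbone and $\sigma$ are trained first and the Fourier layer is drawn afterwards. Unless stated otherwise, probabilities refer to the frequencies. We fix one class, with labeled embeddings $A=\{z_1,\dots,z_n\}$ and empirical distribution $P$.

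**Acceptance Regions.** Collect the sine and cosine features in $\zeta(x)=(e^{i\xi_j^\top x})_{j\le D}\in\mathbb C^D$, and write $\langle w,y\rangle=\operatorname{Re}\sum_j\bar w_jy_j$. A *head* is a pair $(w,\rho)\in\mathbb C^D\times\mathbb R$. Its acceptance region is
$$
\mathcal C=\{x:\langle w,\zeta(x)\rangle\ge\rho\}.
$$
With one head per class, the prediction set is $\phi(x)=\{k\in[K]:x\in\mathcal C_k\}$.

The *far-field acceptance rate* $\alpha(\mathcal C)$ is the limit of the $\mathcal N(0,t^2I_p)$-measure of $\mathcal C$ as $t\to\infty$. Let $\Theta$ have $D$ independent coordinates, each uniform on the unit circle. For almost all frequencies and every head,
$$
\alpha(\mathcal C)=\mathbb P_\Theta\big(\langle w,\Theta\rangle\ge\rho\big).\tag{1}
$$
Indeed, the law of $\zeta(x)$ has Fourier coefficients $\exp(-t^2\|\sum_jm_j\xi_j\|^2/2)$, which vanish in the limit for integer vectors $m\ne0$. The boundary of the event in (1) is null when $w\ne0$, and the case $w=0$ is trivial.

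**Remark 1.** *If any point has a score strictly above $\rho$, the event in (1) contains a nonempty open set. Then $\alpha(\mathcal C)>0$, so $\mathcal C$ is unbounded, whatever penalty was used in training.*

**Capacity of a Class.** For a probability measure $\mu$, let $\widehat\mu(\xi)=\int e^{i\xi^\top z}d\mu(z)$ and define its energy
$$
\mathcal E(\mu)=\iint G(z-z')\,d\mu(z)\,d\mu(z')=\mathbb E|\widehat\mu(\xi)|^2 .
$$
For a tolerance $\gamma\in(0,1]$, let $\mathcal U_\gamma$ be the set of probability measures with $\mu\le P/\gamma$. The *capacity* is
$$
N_\gamma=1\big/\min_{\mu\in\mathcal U_\gamma}\mathcal E(\mu).
$$
It lies in $[1,n]$ and is nonincreasing in $\gamma$. If $m$ sets of diameter one cover all but a $\gamma/2$ fraction of the class, then $N_\gamma\le7m$ by the Cauchy–Schwarz inequality. We write $N=N_{1/n}$, for which the minimum runs over all probability measures on $A$.

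The points *separated* from the class form the set
$$
\mathcal O=\Big\{x:\int G(x-z)\,d\mu(z)\le\frac1{4N_\gamma}\ \text{ for all }\mu\in\mathcal U_\gamma\Big\}.
$$
It contains every point at distance at least $\sqrt{2\log(4N_\gamma)}$ from $A$, including such points inside the convex hull of $A$.

**Sequential Head.** Fix $\eta>0$ and set $S_0=0$. For $j=1,\dots,D$, compute
$$
\mu_j=\operatorname*{argmin}_{\mu\in\mathcal U_\gamma}\Big\{\int S_{j-1}d\mu+\frac{\mathrm{KL}(\mu\|P)}{\eta}\Big\},\qquad y_j=\widehat\mu_j(\xi_j),\qquad S_j(x)=S_{j-1}(x)+\langle w_j,e^{i\xi_j^\top x}\rangle.\tag{2}
$$
The *sequential head* uses $w_j=y_j$, $\eta=1/2$, and
$$
\rho=\tfrac34\|w\|^2-2\log(1/\gamma).
$$
The weights of $\mu_j$ are $\min\{1/(\gamma n),\,c\,e^{-\eta S_{j-1}(z_i)}\}$ for a normalizing constant $c$, so training takes $O(nD(p+\log n))$ operations. Observations with low scores receive more weight. The analysis relies on $\mu_j$ being fixed before $\xi_j$ is used.

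**Offset-penalized Head.** The usual alternative solves the one-class SVM problem
$$
\min_{v,\rho}\ \tfrac12\|v\|^2-\rho+\frac1{\gamma n}\sum_{i=1}^n\big[\rho-D^{-1/2}\langle v,\zeta(z_i)\rangle\big]_+\tag{3}
$$
and sets $w=v/\sqrt D$. We take the smallest optimal offset, for which fewer than $\gamma n$ labeled observations are rejected.

## 4 Learning Theory

We first give guarantees for the two heads, then a converse, and finally the exact exponent. Proofs are in Appendix A. Numerical constants are not optimized.

**Theorem 1.** *The sequential head has the following properties.*

*(1) It rejects fewer than $\gamma n$ labeled observations, for every draw of the frequencies.*

*(2) For every $x\in\mathcal O$, $\ \mathbb P(x\in\mathcal C)\le\gamma^{-1/5}e^{-D/(40N_\gamma)}$.*

*(3) For $R\ge1$ and $\delta\in(0,1)$, the probability that it accepts some $x\in\mathcal O$ with $\|x\|\le R$ is at most*
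$$
\delta+2\gamma^{-1/5}\big(3RD\sqrt p/\delta\big)^pe^{-D/(40N_\gamma)}.
$$

Statement (2) has no separate dependence on the dimension or the sample size. It gives the following guarantee for the set-valued classifier.

**Corollary 1.** *Train $K$ sequential heads on shared frequencies. Let class $k$ have $n_k$ labeled observations, capacity $N_{\gamma,k}$ and separated set $\mathcal O_k$. If $D\ge40\max_kN_{\gamma,k}\log\big(K/(\beta\gamma^{1/5})\big)$, then every test observation $X$ independent of the frequencies satisfies*
$$
\mathbb E|\phi(X)|\le\sum_{k=1}^K\mathbb P(X\notin\mathcal O_k)+\beta,\qquad
\mathbb P\big(\phi(X)=\emptyset\big)\ge\mathbb P\Big(X\in\bigcap_k\mathcal O_k\Big)-\beta .
$$
*If the labeled embeddings are i.i.d. within each class, then with probability at least $1-\delta$ every true class-specific error is at most $\gamma+C\sqrt{(D+\log(K/\delta))/n_k}$, where $C$ is universal.*

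Thus the expected recall is at least $1-\beta$ for every OOD distribution separated from the known classes. The next theorem treats offset penalization, where each weight depends on all the frequencies.

**Theorem 2.** *Let $\mathcal C$ be the region of the offset-penalized head.*

*(1) For every $\eta\in(0,1)$, with probability at least $1-e^{-\eta^2D/(2N_\gamma)}$,*
$$
\alpha(\mathcal C)\le\gamma^{-2/\eta}\,e^{-(1-2\eta)D/N_\gamma}.
$$

*(2) Suppose that $|u^\top z_i-b|\le s$ for all $i$, where $u$ is a unit vector, and that $D\ge32N_\gamma\log(1/\gamma)$. Then $\mathbb P(x\in\mathcal C)\le3e^{-D/(32N_\gamma)}$ whenever*
$$
|u^\top x-b|\ge\big(1+640sN_\gamma^{3/2}\big)\sqrt{\log(100N_\gamma)}.
$$

In the converse below, the training rule may use any loss, any penalty and any additional data. It may also choose which labeled observations to reject after seeing the frequencies.

**Theorem 3.** *Let $\gamma'\in(0,1]$, $0\le\gamma\le\gamma'/8$ and $N_{\gamma'}\ge512$. For every measurable rule whose head rejects at most $\gamma n$ labeled observations, and every $R$,*
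$$
\sup_{\|x\|\ge R}\mathbb P(x\in\mathcal C)\ \ge\ \mathbb E\,\alpha(\mathcal C)\ \ge\ \frac1{1296}\,N_{\gamma'}^{-15\gamma/\gamma'}\,e^{-600D/N_{\gamma'}}.
$$

Hence recall $1-\beta$ on all distant points requires
$$
D\ge\frac{N_{\gamma'}}{600}\Big(\log\frac1\beta-\frac{15\gamma}{\gamma'}\log N_{\gamma'}-8\Big).
$$
For small $\beta$, this matches Theorem 1 up to constant factors in the width and in the tolerance.

We now consider heads that accept all of $A$. Suppose that $A$ lies in the ball of radius $R_0\ge1$ about the origin, and define
$$
\alpha_D=\inf_{\mathcal C\supset A}\alpha(\mathcal C),\qquad
R_D=\sup\big\{R:\text{some }\mathcal C\supset A\text{ contains no }x\text{ with }DR_0\le\|x\|\le R\big\}.
$$
Both optimize over all heads for the given frequencies. The inner radius $DR_0$ excludes the neighborhood of the class itself. For a uniform angle $\theta$, let
$$
\Lambda(\kappa)=\log\mathbb E e^{\kappa\cos\theta},\qquad I(r)=\sup_{\kappa\ge0}\{\kappa r-\Lambda(\kappa)\},\qquad
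\mathcal I^*=\min_{\mu\in\mathcal U_{1/n}}\mathbb E\,I\big(|\widehat\mu(\xi)|\big).
$$
Finally, let $\mathcal E_2(\mu)=\mathbb E|\widehat\mu(\xi)|^4$, and let $\mu_*$ minimize the energy over $\mathcal U_{1/n}$.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, with the following property. If $p\ge2$ and $N\ge66$, then for every $D\ge1$, with probability at least $1-\varepsilon$,*

*(1) $\ \big|\log(1/\alpha_D)-D\mathcal I^*\big|\le\varepsilon D\mathcal I^*+C_\varepsilon\log(nD)$; and*

*(2) $\ \big|p\log R_D-D\mathcal I^*\big|\le\varepsilon D\mathcal I^*+C_\varepsilon\big(\log n+p\log(DpR_0)\big)$.*

*Moreover,*
$$
\frac1N\le\mathcal I^*\le\frac1N+21\,\mathcal E_2(\mu_*)\le\frac{22}N.\tag{4}
$$

Statement (1) is sharp as soon as $D/N$ is large compared with $\log(nD)$. Statement (2) shows that, once $\log R$ dominates $\log(NpR_0)+p^{-1}\log n$, the width needed to avoid spurious acceptance up to radius $R$ is $(1+o(1))\,p\log R/\mathcal I^*$. Theorem 1(3) attains this order while rejecting the nearby separated points too.

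We have $\mathcal E_2(\mu_*)=\mathbb E\,G(Z_1+Z_2-Z_3-Z_4)$ for independent $Z_l\sim\mu_*$, so this term measures approximate additive relations in the class. When it is $o(1/N)$, we get $\mathcal I^*=(1+o(1))/N$. Theorem 2(1) with $\gamma=1/n$ then shows that offset penalization attains the optimal far-field exponent, including its leading constant.

## 5 Examples

**A High-dimensional Class.** Let $z_i=\sigma\sqrt v\,e_i$ for $i\le n\le p$, where the bandwidth is now displayed. By symmetry and convexity, the uniform measure minimizes the energy, so
$$
1/N_\gamma=1/n+(1-1/n)e^{-\sigma^2v}\quad\text{for every }\gamma .
$$
Counting coincidences among four draws gives $\mathcal E_2(\mu_*)\le2/n^2+4e^{-\sigma^2v}/n+e^{-2\sigma^2v}\le8/N^2$. Hence $\mathcal I^*=(1+O(1/N))/N$. The required width grows like $e^{\sigma^2v}$ until $N$ approaches $n$. When all classes share $\sigma$, as in DeepGPS, the most dispersed class can therefore need exponentially more features than the others.

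**A One-dimensional Class.** Let $A=\{0,e_1,\dots,\ell e_1\}$, so that $N\asymp\ell$. Every measure on $A$ has $|\widehat\mu(\xi)|\ge\cos(1/2)$ when $|\xi^\top e_1|\le1/\ell$, an event of probability of order $1/N$. On that range of moduli, $I(r)-r^2\ge r^2-\Lambda(2r)$ is bounded away from zero. Thus $\mathcal I^*\ge(1+c)/N$ for a universal $c>0$, and the capacity alone does not determine the leading constant.

## 6 Conclusion

The capacity of a class determines the order of the width at which a random Fourier layer rejects unfamiliar inputs, and $\mathcal I^*$ determines the exact exponent. A single pass over the frequencies yields a set-valued classifier with guarantees on class-specific accuracy, prediction set size and OOD recall.

Three questions remain. For offset penalization, our guarantee requires more separation than it does for the sequential head. The exact constant is proved for regions containing the whole class, while a positive tolerance is handled only up to constant factors. Lastly, Assumption 1 excludes a backbone that adapts to the same frequencies, and no output layer can detect OOD inputs that the backbone maps onto a known class.

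## Appendix

## A Proof of Theorems

To prove Theorems 1 and 2, we need two standard tools from online learning and concentration.

**Lemma 1.** *Run (2) with any $\eta>0$ and any choices of $w_j$. Then*
$$
\min_{\mu\in\mathcal U_\gamma}\int S_D\,d\mu\ \ge\ \sum_{j=1}^D\Big(\langle w_j,y_j\rangle-\frac\eta2|w_j|^2\Big)-\frac{\log(1/\gamma)}\eta .
$$

*Proof.* Let $\Psi(S)=\min_{\mu\in\mathcal U_\gamma}\{\int S\,d\mu+\mathrm{KL}(\mu\|P)/\eta\}$. By Pinsker's inequality, the objective is $1/\eta$-strongly convex in $\ell_1$. The increment $S_j-S_{j-1}$ is bounded by $|w_j|$ and has $\mu_j$-mean $\langle w_j,y_j\rangle$. Writing $t=\|\mu-\mu_j\|_1$, we obtain
$$
\Psi(S_j)\ge\Psi(S_{j-1})+\langle w_j,y_j\rangle+\min_{t\ge0}\Big\{\frac{t^2}{2\eta}-|w_j|t\Big\}.
$$
Sum over $j$, and use $\Psi(0)=0$ and $\mathrm{KL}(\mu\|P)\le\log(1/\gamma)$ on $\mathcal U_\gamma$. $\square$

**Lemma 2.** *Let $X_1,\dots,X_D\in[0,B]$ be adapted, with conditional means at least $m$. For $\eta\in(0,1)$ and $t\ge0$,*
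$$
\mathbb P\Big(\sum_jX_j\le(1-\eta)Dm-t\Big)\le\exp\Big(-\frac{\eta^2Dm}{2B}-\frac{\eta t}B\Big).
$$

*Proof.* The conditional mean of $e^{-\eta X_j/B}$ is at most $1-(\eta-\eta^2/2)m/B$. Iterate and apply Markov's inequality. $\square$

**Proof of Theorem 1**: By Lemma 1, $\int S_D\,d\mu\ge\rho$ for all $\mu\in\mathcal U_\gamma$. If $P(S_D<\rho)\ge\gamma$, then $P(\cdot\mid S_D<\rho)$ belongs to $\mathcal U_\gamma$ and violates this inequality. This proves (1).

Fix $x\in\mathcal O$ and condition on $\xi_1,\dots,\xi_{j-1}$, which determine $\mu_j$. Put $U_j=\big(\langle y_j,e^{i\xi_j^\top x}\rangle-\frac34|y_j|^2\big)/10$. We have
$$
\mathbb E\langle y_j,e^{i\xi_j^\top x}\rangle=\int G(x-z)\,d\mu_j(z)\le\frac{\mathcal E(\mu_j)}4,\qquad\mathbb E|y_j|^2=\mathcal E(\mu_j)\ge\frac1{N_\gamma}.
$$
Also $|U_j|\le7|y_j|/40$. Since $e^u\le1+u+\frac34u^2$ for $|u|\le1$,
$$
\mathbb Ee^{U_j}\le1-\Big(\frac1{20}-\frac34\cdot\frac{49}{1600}\Big)\mathcal E(\mu_j)\le1-\frac1{40N_\gamma}.
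$$
Iterating and applying Markov's inequality gives
$$
\mathbb P\big(S_D(x)\ge\rho-t\big)\le e^{t/10}\gamma^{-1/5}e^{-D/(40N_\gamma)}.\tag{5}
$$
The case $t=0$ is (2).

For (3), the Lipschitz constant of $S_D$ is at most $\sum_j\|\xi_j\|$, which is at most $D\sqrt p/\delta$ with probability at least $1-\delta$. The set $\mathcal O\cap\{\|x\|\le R\}$ contains a $\delta/(D\sqrt p)$-net of itself with at most $(3RD\sqrt p/\delta)^p$ points. Apply (5) with $t=1$ to each net point. $\square$

**Proof of Corollary 1**: By Theorem 1(2), $\mathbb P(X\in\mathcal C_k\cap\mathcal O_k)\le\beta/K$. Summing over $k$ gives both displayed bounds. Given the frequencies, the regions belong to a class of VC dimension at most $2D+1$. The last claim follows from Theorem 1(1) and the VC uniform deviation inequality. Using confidence level $\delta2^{-D}/K$ makes it simultaneous over classes and widths. $\square$

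**Proof of Theorem 2**: Put $L=\log(1/\gamma)$ and let $Y=\{D^{-1/2}\int\zeta\,d\mu:\mu\in\mathcal U_\gamma\}$, a compact convex set. Linear programming duality gives
$$
\max_\rho\Big\{\rho-\gamma^{-1}\int[\rho-f]_+dP\Big\}=\min_{\mu\in\mathcal U_\gamma}\int f\,d\mu .
$$
Hence $v$ minimizes $\frac12\|v\|^2-\min_{y\in Y}\langle v,y\rangle$. It is therefore the point of least norm in $Y$, and $\rho\ge\|v\|^2$. Since $\Lambda(\kappa)\le\kappa^2/4$, the Chernoff bound in (1) gives $\alpha(\mathcal C)\le e^{-D\|v\|^2}$.

To bound $\|v\|$, run (2) on the same frequencies with $w_j=y_j$, and let $V=\sum_j|y_j|^2$. Apply Lemma 1 to a measure representing $v$. The Cauchy–Schwarz inequality gives $\sqrt{DV}\,\|v\|\ge(1-\eta/2)V-L/\eta$, and so $D\|v\|^2\ge(1-\eta)V-2L/\eta$. By Lemma 2, with probability at least $1-e^{-\eta^2D/(2N_\gamma)}$,
$$
D\|v\|^2\ge(1-2\eta)D/N_\gamma-2L/\eta.\tag{6}
$$
This proves (1).

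For (2), translate so that $b=0$, which only rotates the feature coordinates. Put $\tau=1/(2\sqrt{N_\gamma})$ and $a=(1+640sN_\gamma^{3/2})^{-1}$. Write $\xi_j=\xi_j'+ag_ju$, with independent $g_j\sim\mathcal N(0,1)$ and $\xi_j'\sim\mathcal N(0,I-a^2uu^\top)$. Define $Y'$ and $v'$ from the frequencies $\xi_j'$.

By (6) with $\eta=1/4$ and a chi-square tail bound, the events $\|v\|\ge\tau$ and $\sum_jg_j^2\le4D$ both hold with probability at least $1-2e^{-D/(32N_\gamma)}$. On these events, $Y$ and $Y'$ are within Hausdorff distance $d=2as\le\tau^3/40$, so $\big|\|v\|-\|v'\|\big|\le d$. The optimality conditions give $\langle v,v'-v\rangle\ge-d\|v\|$ and $\langle v',v-v'\rangle\ge-d\|v'\|$. Adding them,
$$
\|v-v'\|^2\le d\big(\|v\|+\|v'\|\big)\le\|v\|^4/16 .
$$
Acceptance of $x$ then implies $v'\ne0$ and
$$
D^{-1/2}\langle v',\zeta(x)\rangle\ge\tfrac34\|v\|^2\ge0.7\,\tau\|v'\|.
$$
Given the $\xi_j'$, the left side is a sum of independent terms bounded by $|v_j'|/\sqrt D$. Its mean is at most $e^{-a^2(u^\top x)^2/2}\|v'\|\le0.2\,\tau\|v'\|$. By Hoeffding's inequality, it reaches $0.7\,\tau\|v'\|$ with probability at most $e^{-D\tau^2/8}=e^{-D/(32N_\gamma)}$. $\square$

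For Theorem 3, we need a lower bound on the measure of every halfspace that contains a given point.

**Lemma 3.** *If $|y_j|\le1/2$ for all $j$, then for every $w$,*
$$
\mathbb P_\Theta\big(\langle w,\Theta\rangle\ge\langle w,y\rangle\big)\ge e^{-2\|y\|^2}/1296 .
$$

*Proof.* Assume $w\ne0$, and change the law of $\Theta$ by the density $W=\prod_j(1+2\langle y_j,\Theta_j\rangle)$. Under the new law, the variables $X_j=\langle w_j,\Theta_j-y_j\rangle$ are independent and centered. They satisfy $|X_j|\le\frac32|w_j|$ and $\operatorname{Var}X_j=|w_j|^2/2-\langle w_j,y_j\rangle^2\ge|w_j|^2/4$. Their sum $X$ therefore has $\mathbb EX^4\le9(\mathbb EX^2)^2$.

Hölder's inequality gives $\mathbb EX_+=\frac12\mathbb E|X|\ge\frac16(\mathbb EX^2)^{1/2}$, so $X\ge0$ has probability at least $1/36$ under the new law. Under the uniform law, $\mathbb EW^2=\prod_j(1+2|y_j|^2)$. The Cauchy–Schwarz inequality completes the proof. $\square$

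**Proof of Theorem 3**: The first inequality follows by averaging over $x\sim\mathcal N(0,t^2I)$ and letting $t\to\infty$. For the second, write $N'=N_{\gamma'}$ and let $\mu$ minimize the energy over $\mathcal U_{\gamma'}$. By Markov's inequality, at least half its mass lies on points $z$ with $\int G(z-z')d\mu(z')\le2/N'$. Let $\nu$ be $\mu$ conditioned on these points. Then $\nu\le2P/\gamma'$ and
$$
\int G(z-z')\,d\nu(z')\le4/N'\quad\text{on the support of }\nu.\tag{7}
$$
In particular $\mathcal E(\nu)\le4/N'$, and $\mathbb P(|\widehat\nu(\xi)|>1/8)\le256/N'\le1/2$.

Condition on the event $\Omega$ that $|\widehat\nu(\xi_j)|\le1/8$ for all $j$, which has probability at least $e^{-512D/N'}$. The frequencies remain independent, their density at most doubles, and $\mathbb E|\widehat\nu(\xi_j)|^2\le4/N'$ still holds.

Consider the unit vectors $a_j=(\sqrt{\nu(z)}\,e^{i\xi_j^\top z})_z$, and let $\lambda$ be the largest eigenvalue of $M=\sum_ja_ja_j^*$. By (7) and the Schur test, $\mathbb EM$ has norm at most $m=8D/N'$. Its trace is $D$. For a sum of independent Hermitian matrices with eigenvalues in $[0,1]$, Tropp (2012, Lemmas 3.4 and 5.8) gives $\mathbb E\operatorname{tr}e^M\le\operatorname{tr}e^{(e-1)\mathbb EM}$. By convexity of the exponential,
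$$
\mathbb Ee^\lambda\le1+\mathbb E\operatorname{tr}(e^M-I)\le1+\frac Dm\big(e^{(e-1)m}-1\big)\le N'e^{14D/N'}.
$$
Thus $\mathbb E\lambda\le\log N'+14D/N'$.

Let $B$ be the set of rejected labeled points, so that $\nu(B)\le2\gamma/\gamma'\le1/4$. Let $y$ be the mean of $\zeta$ under $\nu(\cdot\mid B^c)$. Then $\langle w,y\rangle\ge\rho$ and
$$
y_j=\frac{\widehat\nu(\xi_j)-\int_Be^{i\xi_j^\top z}d\nu}{1-\nu(B)},\qquad|y_j|\le\frac12 .
$$
Whatever $B$ is, $\sum_j|\int_Be^{i\xi_j^\top z}d\nu|^2\le\nu(B)\lambda$. Therefore
$$
\mathbb E\big[2\|y\|^2\mid\Omega\big]\le\frac{64}9\Big(\frac{4D}{N'}+\frac{2\gamma}{\gamma'}\Big(\log N'+\frac{14D}{N'}\Big)\Big)\le\frac{54D}{N'}+\frac{15\gamma}{\gamma'}\log N'.
$$
Apply Lemma 3 and Jensen's inequality, and multiply by $\mathbb P(\Omega)$. $\square$

To derive Theorem 4, we use two families of densities on the circle, taken with respect to the uniform law. Put $H(r)=-\log(1-r^2)$ and $\kappa=(\Lambda')^{-1}$. Since $0<\Lambda''\le1$, the function $\kappa$ is Lipschitz on every $[0,b]$ with $b<1$, and $\kappa(0)=0$. For $|t|=r<1$, both densities below have mean $t$.

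- The von Mises density is $\exp\big(\langle\kappa(r)t/r,\cdot\rangle-\Lambda(\kappa(r))\big)$. By Taylor's theorem, it satisfies $s^{-1}\log\int q^{1+s}\le I(r)+s\kappa(r)^2/2$.
- The Poisson kernel is $(1-r^2)/|\cdot-t|^2$. It has $\int q\log q=H(r)$ and $\int q^2=(1+r^2)/(1-r^2)$. By Jensen's inequality, $s^{-1}\log\int q^{1+s}\le2H(r)$ for $s\in(0,1]$.

The bound $\Lambda(\kappa)\le\kappa^2/4$ and the variational formula for entropy, applied to the Poisson kernel, give
$$
r^2\le I(r)\le H(r).\tag{8}
$$
We also use that the standard normal law is within total variation distance $h/2$ of its histogram on cells of width $h$. This holds because the derivative of its density has $L^1$ norm less than one.

The next lemma controls the singularity of $H$ at $r=1$ in every dimension.

**Lemma 4.** *Let $\mathcal E(\mu)\le1/3$ and $r=|\widehat\mu(\xi)|$. For $0<u\le1/4$,*
$$
\mathbb P(1-r^2\le u)\le\min\{1,4\mathcal E_2(\mu)\}\,u^{1/6}.\tag{9}
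$$
*Consequently $\mathbb EH(r)\le\mathcal E(\mu)+21\mathcal E_2(\mu)$ and $\mathbb EH(r)^2\le C\mathcal E_2(\mu)$. For every $\varepsilon>0$ there is $b<1$, independent of $\mu$ and $p$, with $\mathbb E[H(r)\mathbb 1\{r>b\}]\le\varepsilon\mathcal E(\mu)$.*

*Proof.* For independent $Z,Z'\sim\mu$, put
$$
d(\xi)=\sqrt{1-|\widehat\mu(\xi)|^2}=\Big(\tfrac12\,\mathbb E_{Z,Z'}\big|e^{i\xi^\top(Z-Z')}-1\big|^2\Big)^{1/2}.
$$
This function is continuous, even and subadditive. Let $B_t=\{d\le t\}$, with Gaussian measure $m(t)$. Markov's inequality gives $m(1/2)\le\min\{4/9,\,16\mathcal E_2(\mu)/9\}$. We claim that $m(4t)\ge1.6\,m(t)$ for $0<t\le1/8$.

Suppose first that $d\le3t$ on the Euclidean unit ball. Then $B_{4t}$ contains the unit enlargement of $B_t$. The Gaussian isoperimetric inequality (Borell, 1975) gives $m(4t)\ge\Phi(\Phi^{-1}(m(t))+1)$. Since $m(t)\le1/2$ and the normal distribution function $\Phi$ is log-concave, this is at least $2\Phi(1)m(t)\ge1.6\,m(t)$.

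Otherwise, some $a$ with $\|a\|\le1$ has $d(a)=3t$. The sets $B_t$ and $B_t+a$ are then disjoint subsets of $B_{4t}$. By symmetry of $B_t$, the second has measure
$$
e^{-\|a\|^2/2}\,\mathbb E\big[\cosh(a^\top\xi)\mathbb 1_{B_t}(\xi)\big]\ge e^{-1/2}m(t).
$$
This proves the claim.

Iterating and using $1.6^3>4$ gives $m(t)\le(8t)^{1/3}m(1/2)$ for $t\le1/2$, which implies (9). In particular, $\mathbb P(H(r)\ge h)\le4\mathcal E_2(\mu)e^{-h/6}$ for $h\ge\log4$. Also $\min\{H(r),\log4\}\le r^2+1.2r^4$. The remaining statements follow by integrating the tail and using $\mathcal E_2\le\mathcal E$. $\square$

The last lemma places a given point in the convex hull of pairwise independent points. We identify $\mathbb C^D$ with $\mathbb R^{2D}$, with basis vectors $e_l$.

**Lemma 5.** *Let $y^0\in\mathbb R^{2D}$ and $\delta,s\in(0,1]$. Suppose that each of the $4D$ points $t=y^0\pm\delta e_l$ is the mean of $\Theta$ under a density $W_t$ with $\mathbb EW_t^{1+s}\le e^{sT}$. Let $\Theta^{(1)},\dots,\Theta^{(M)}$ be pairwise independent copies of $\Theta$. With probability at least*
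$$
1-576D^3\delta^{-1}(e^T/M)^{s/2},
$$
*their convex hull contains every $y$ with $\|y-y^0\|_1\le\delta/2$.*

*Proof.* We may assume $\chi=(e^T/M)^s\le1$. Fix $t$, and let $g$ be the constant $1$ or a real coordinate of $\Theta$. Truncating $W_t$ at $M$ and using pairwise independence,
$$
\mathbb E\Big|\frac1M\sum_m(W_tg)(\Theta^{(m)})-\mathbb EW_tg\Big|\le\Big(\frac{\mathbb EW_t^2\mathbb 1\{W_t\le M\}}M\Big)^{1/2}+2\,\mathbb EW_t\mathbb 1\{W_t>M\}\le3\sqrt\chi .
$$
There are at most $12D^2$ pairs $(t,g)$. With the stated probability, all their errors are at most $\delta/(16D)$. Normalizing the weights $W_t(\Theta^{(m)})$ then gives a point $\tilde t$ of the hull with $\|\tilde t-t\|_1\le\delta/2$.

For any $w$, choose $t$ with $\langle w,t\rangle=\langle w,y^0\rangle+\delta\|w\|_\infty$. Then $\langle w,\tilde t\rangle\ge\langle w,y\rangle$. Hence no hyperplane strictly separates $y$ from the hull. $\square$

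**Proof of Theorem 4**: Inequality (4) follows from (8) and Lemma 4 applied to $\mu_*$. In particular, $\mathcal I^*\le1/3$. It suffices to prove (1) and (2) for small $\varepsilon$, with a fixed multiple of $\varepsilon$ in place of $\varepsilon$. The constant $C_\varepsilon$ may change between occurrences. Choose $b\ge\sqrt3/2$ as in Lemma 4, large enough that $B=\kappa(b)\ge2$.

i) *Construction of a head.* Let $\omega(y)=\kappa(\min\{|y|,b\})\,y/|y|$, with $\omega(0)=0$. This map is $C_\varepsilon$-Lipschitz and bounded by $B$. For $r=|y|$, put
$$
h(r)=\langle\omega(y),y\rangle-\Lambda(|\omega(y)|)=\max_{0\le\kappa\le B}\{\kappa r-\Lambda(\kappa)\}.
$$
Then $r^2\le h(r)\le B$, $\ |\omega(y)|^2\le C_\varepsilon h(r)$, and $h=I$ on $[0,b]$.

Every probability measure $\mu$ on $A$ satisfies $\mathbb Eh(|\widehat\mu(\xi)|)\ge(1-\varepsilon)\mathcal I^*$. If $\mathcal E(\mu)\le1/3$, this follows from Lemma 4 and (8). Otherwise it follows from $h(r)\ge r^2$ and $\mathcal I^*\le1/3$.

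Run (2) with $\gamma=1/n$, $w_j=\omega(y_j)$, and $\eta=\eta(\varepsilon)$ so small that $\eta|\omega(y)|^2/2\le\varepsilon h(|y|)$. Put $\ell(x)=S_D(x)-\sum_j\Lambda(|w_j|)$. By Lemmas 1 and 2, with probability at least $1-\varepsilon$,
$$
\min_A\ell\ \ge\ t_0:=(1-3\varepsilon)D\mathcal I^*-C_\varepsilon\log n .
$$
On this event the region $\{\ell\ge t_0\}$ contains $A$. When $\zeta(x)$ is replaced by $\Theta$, the variable $e^\ell$ has mean one. Hence $\alpha_D\le e^{-t_0}$, which is the lower bound in (1).

Now fix $x$ with $\|x\|\ge DR_0$ and condition on $\mu_j$. The function
$$
Q(\xi,\theta)=\exp\Big(\big\langle\omega(\widehat\mu_j(\xi)),e^{i\theta}\big\rangle-\Lambda\big(|\omega(\widehat\mu_j(\xi))|\big)\Big)
$$
is at most $e^B$, has average one over $\theta$, and is $C_\varepsilon R_0$-Lipschitz in $\xi$. In $\mathbb EQ(\xi,\xi^\top x)$, replace the law of the coordinate of $\xi$ along $x$ by its histogram with cells of width $2\pi/\|x\|$. In the first argument of $Q$ only, also move that coordinate to the left end of its cell. The phase $\xi^\top x$ is uniform within each cell, so the resulting expectation is one. The two changes cost at most $C_\varepsilon R_0/\|x\|\le C_\varepsilon/D$. Iterating over $j$ gives $\mathbb Ee^{\ell(x)}\le C_\varepsilon$.

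With probability at least $1-\varepsilon$, the function $\ell$ is $(BD\sqrt p/\varepsilon)$-Lipschitz. The shell $DR_0\le\|x\|\le R$ contains a net of mesh $\varepsilon/(BD\sqrt p)$ with at most $(C_\varepsilon RD\sqrt p)^p$ points. Each net point has $\ell\ge t_0-1$ with probability at most $C_\varepsilon e^{-t_0}$. Thus the whole shell is rejected with probability at least $1-2\varepsilon$ when $p\log R=t_0-C_\varepsilon p\log(Dp)$. This gives the lower bound in (2), which is automatic if the shell is empty.

ii) *Densities for the converse.* Let $\mu$ attain $\mathcal I^*$; a minimizer exists by compactness and Fatou's lemma. By (8), $\mathcal E(\mu)\le\mathcal I^*\le1/3$. Put $y=\int\zeta\,d\mu$ and $r_j=|y_j|$. Every head that accepts $A$ satisfies
$$
\langle w,y\rangle\ge\rho.\tag{10}
$$
Let $\delta=(\varepsilon/D)^6/8$ and
$$
F(r)=I(r)\mathbb 1\{r\le b\}+\varepsilon r^2+3H(r)\mathbb 1\{r>b\}.
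$$
Lemma 4 gives $\mathbb EF(r_j)\le(1+4\varepsilon)\mathcal I^*$ and $\mathbb EF(r_j)^2\le C\mathcal I^*$. By (9) and Chebyshev's inequality, with probability at least $1-2\varepsilon$,
$$
\min_j(1-r_j)\ge4\delta,\qquad\sum_jF(r_j)\le(1+5\varepsilon)D\mathcal I^*+C_\varepsilon.\tag{11}
$$

Put $b'=(1+b)/2$, and choose $s=s(\varepsilon)\le1$ with $s\kappa(r)^2\le\varepsilon r^2$ on $[0,b']$. To a vector $t$ assign the product density $W_t=\prod_jq_j$ with mean $t$, where $q_j$ is von Mises if $|t_j|\le b'$ and Poisson otherwise. Write $J_j=s^{-1}\log\int q_j^{1+s}$.

Suppose that (11) holds and $|t_j-y_j|\le2\delta$ for all $j$. Then $|t_j|\le(1+r_j)/2$, and there are two cases.

- If $r_j\le b$, then $q_j$ is von Mises and $J_j\le I(r_j)+\varepsilon r_j^2+C_\varepsilon\delta$.
- If $r_j>b$, then either density gives $J_j\le2H(|t_j|)\le2H(r_j)+2\log2\le3H(r_j)$.

Thus, on (11), every $y^0$ with $\|y-y^0\|_1\le\delta/2$ satisfies the hypothesis of Lemma 5 with $T=(1+5\varepsilon)D\mathcal I^*+C_\varepsilon$. Choose the deterministic integer
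$$
M=\Big\lceil e^T\big(576D^3/(\varepsilon\delta)\big)^{2/s}\Big\rceil .
$$
Lemma 5 then has failure probability at most $\varepsilon$, and $\log M\le(1+5\varepsilon)D\mathcal I^*+C_\varepsilon\log(2D)$.

iii) *The far-field rate.* Fix frequencies satisfying (11), take $y^0=y$, and draw $M$ independent copies of $\Theta$. With probability at least $1/2$ their hull contains $y$, in which case (10) forces the head to accept one of them. A union bound gives $\alpha_D\ge1/(2M)$. This is the upper bound in (1).

iv) *The radius.* We realize the $M$ points as features of actual inputs. Let $L=18DpR_0/\delta$ and write
$$
\xi_j=\frac{2\pi}L(a_j+u_j),\qquad a_j\in\mathbb Z^p,\quad u_j\in[0,1)^p .
$$
Put $y_j^0=\widehat\mu(2\pi a_j/L)$. Since $\widehat\mu$ is $R_0$-Lipschitz, $\|y-y^0\|_1\le\delta/2$. Whether $y^0$ satisfies the hypothesis of Lemma 5 depends only on the $a_j$, and by part ii) it does so with probability at least $1-2\varepsilon$. At a total variation cost of at most $\pi Dp/L\le\varepsilon$, we may take the $u_j$ to be independent, uniform, and independent of the $a_j$.

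Let $m=\lceil(3M)^{1/p}\rceil$. Since $p\ge2$, the number of vectors in $\{1,\dots,m\}^p$ whose coordinates have greatest common divisor one is at least
$$
m^p\Big(1-\sum_{d\ge2}d^{-p}\Big)\ge m^p/3\ge M .
$$
No two of these vectors $v$ are parallel. Hence the vectors $\zeta(Lv)=(e^{2\pi i\,u_j^\top v})_{j\le D}$ are pairwise independent copies of $\Theta$: every nonconstant joint Fourier coefficient of a pair vanishes.

By Lemma 5, their convex hull contains $y$ with overall probability at least $1-4\varepsilon$. By (10), every head that accepts $A$ then accepts one of the inputs $Lv$. These satisfy $DR_0\le\|Lv\|\le Lm\sqrt p$, so
$$
p\log R_D\le\log(3M)+p\log(2L\sqrt p)\le(1+5\varepsilon)D\mathcal I^*+C_\varepsilon\,p\log(DpR_0).
$$
This is the upper bound in (2). $\square$
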